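# EISENBERG'S ALTERNATIVE FOR INDEFINITE FORMS CAN BE SOLVED IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Eisenberg [4, Theorem 3] proved an extension of the Minkowski–Farkas lemma which can be stated as an alternative:

**THEOREM 1** (Eisenberg)

*Assumption:* $A$ is a real $m\times n$ matrix, $C$ is a real symmetric $n\times n$ matrix, $u\in R^n$.

*Conclusion:* At least one of the following systems has a solution:

$$Ax\le 0,\qquad u^Tx\ge 0,\qquad x^TCx<(u^Tx)^2; \tag{1}$$

$$Az\le 0,\qquad \pi\ge 0,\qquad u=A^T\pi+Cz,\qquad z^TCz\le 1. \tag{2}$$

When $C$ is positive semi-definite the two systems exclude each other [3], and convex quadratic programming [8] solves one of them in polynomial time. A footnote in [4] points out that $C$ may be indefinite. Both systems can then be solvable: take $A=-I$, $x^TCx=2x_1x_2$, $u=z=(\frac12,\frac12)$, $\pi=0$ and $x=(1,0)$.

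Eisenberg's proof needs a Karush–Kuhn–Tucker (KKT) point of an indefinite quadratic program. Fearnley, Goldberg, Hollender and Savani [5] showed that finding such points is complete for the class CLS = PPAD ∩ PLS, so no polynomial algorithm for them is expected. We ask whether the alternative itself is equally hard to solve. It is not.

From now on the data are rational and written in binary. "Polynomial" refers to their total length, so a tolerance $\varepsilon=2^{-b}$ contributes $b$.

**THEOREM 2**

*Assumption:* $A$, $C$, $u$ are rational, and $C$ is symmetric, of any inertia.

*Conclusion:*

(a) A polynomial algorithm finds either an exact rational solution of (1) or an exact rational solution of (2).

(b) It is NP-hard to decide whether (1) is solvable, and NP-hard to decide whether (2) is solvable.

These statements are compatible because, when both systems are solvable, the algorithm chooses which one to solve.

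Section II also treats the sums of $p$ square roots proposed in [4, Remark D], allowing indefinite matrices and a tolerance in the linear equation. If each root may have its own point of tangency, the problem is polynomial even when $p$ is part of the input (Theorem 3). If the roots must share a point of tangency, it is polynomial for each fixed $p$ and CLS-hard in general (Theorem 4). Section III gives an application to quadratic programs over polytopes.

For semi-definite matrices, duality for such sums goes back to Sinha [13], and approximate solution is a matter of second-order cone programming [11]. For indefinite matrices the closest work is Ye's potential reduction method [15], which finds an $\varepsilon$-KKT point of a quadratic program in time polynomial in $1/\varepsilon$. We use a potential of the same kind, and our method for fixed $p$ adapts his trust-region step. For unrestricted $p$ we use a different step, which produces a separate point of tangency for each form. The hardness of (1) is well known from [10], and the first half of the proof of Theorem 4(b) is a version of a reduction of Kroer, Mehta and Nan [9].

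We write $e$ for a vector of ones, $|\cdot|$ for the Euclidean norm, and $q'$ for the gradient of $q$. Standard size estimates for linear inequalities [12, Chapter 10] are used freely. We also need the following rounding device, in the spirit of Vavasis [14].

**Lemma 1:** Given a rational polytope $Z$ and a rational quadratic $q$, one can compute in polynomial time an integer $D$ with the following property. From any rational $y\in Z$ one can compute in polynomial time a point $\bar y\in Z$ such that $q(\bar y)\le q(y)$ and $q(\bar y)$ has denominator at most $D$.

*Proof:* Let $M$ be the affine space defined by the constraints tight at $y$. Suppose that $M$ is a point or that $q$ is strictly convex on $M$, and let $y_M$ minimize $q$ on $M$. If $y_M\in Z$, return $y_M$. If not, move toward $y_M$ as far as $Z$ permits.

In the remaining case, symmetric elimination gives a direction $d\ne0$ of $M$ along which $q$ is concave. Move as far as $Z$ permits along whichever of $\pm d$ has nonpositive slope.

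No move increases $q$, and each lowers $\dim M$, so repetition ends at some $y_M$. The vectors $y_M$ and $d$ depend only on the set of tight constraints. Their sizes therefore have a polynomial bound, which gives $D$. In homogeneous coordinates a move is $\hat y\mapsto(\alpha^T\hat d)\hat y-(\alpha^T\hat y)\hat d$, where $\alpha$ is the newly tight constraint and $\hat d$ is $(y_M,1)$ or $(d,0)$. Thus each move adds only a fixed polynomial to the size of the point. Q.E.D.

## II. Discussion of the Homogeneous Problem

Let $X=\{x\mid Ax\le0\}$, let $C_1,\dots,C_p$ be symmetric, and let $\varepsilon>0$. The counterpart of (1) asks for a point of $X$ at which $\sum_k(x^TC_kx)^{1/2}-u^Tx$ is undefined or negative:

$$Ax\le0,\quad\text{and either}\quad x^TC_kx<0\ \text{ for some }k,\quad\text{or}\quad \sum_k(x^TC_kx)^{1/2}<u^Tx. \tag{3}$$

The counterpart of (2) is:

$$Az_k\le0,\quad z_k^TC_kz_k\le1\quad(k=1,\dots,p),\qquad \pi\ge0,\qquad \Big|A^T\pi+\sum_kC_kz_k-u\Big|_\infty\le\varepsilon. \tag{4}$$

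Given the $z_k$, linear programming duality shows that a suitable $\pi$ exists if, and only if,

$$\sum_k z_k^TC_kx-u^Tx\ge-\varepsilon|x|_1\qquad\text{for all }x\in X. \tag{5}$$

In that case $\pi$ is found by a linear program. We call a solution of (4) *aligned* if all the $z_k$ are nonnegative multiples of one vector of $X$.

**THEOREM 3**

*Assumption:* $A$, $u$, $\varepsilon>0$ and the symmetric matrices $C_1,\dots,C_p$ are rational; $p$ is part of the input.

*Conclusion:* A polynomial algorithm finds a rational solution of (3) or of (4).

**THEOREM 4**

*Assumption:* The data are as in Theorem 3, and we seek a rational solution of (3) or a rational aligned solution of (4).

*Conclusion:*

(a) Such a solution always exists, and for each fixed $p$ it can be found in polynomial time.

(b) When $p$ is part of the input the problem is CLS-hard. This holds even if (3) has no solution and all but one of the $C_k$ are positive semi-definite.

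These theorems are proved in Appendices A and B. To obtain Theorem 2 we must remove the tolerance when $p=1$. We do so by applying Theorem 3 to the problem of solving (2). Put

$$P=\{(z,\pi)\mid Az\le0,\ \pi\ge0,\ A^T\pi+Cz=u\}.$$

The next lemma isolates the duality step of [4, Appendix B].

**Lemma 2:** Let $\zeta\in X$ and $\mu$ be rational, and suppose $\zeta^TCz\ge\mu$ for all $(z,\pi)\in P$. Then a linear program yields $x\in X$ with $u^Tx\ge\mu$ and $x^TCx\le\zeta^TC\zeta$.

*Proof:* The dual of minimizing $\zeta^TCz$ over $P$ is to maximize $u^Tx$ subject to

$$Ax\le0,\qquad\rho\ge0,\qquad Cx=C\zeta+A^T\rho.$$

These constraints hold for $x=\zeta$, $\rho=0$. Hence they have a solution with $u^Tx\ge\mu$, whether or not $P$ is empty. For that solution,

$$x^TCx=x^TC\zeta+\rho^TAx\le\zeta^TCx=\zeta^TC\zeta+\rho^TA\zeta\le\zeta^TC\zeta .$$

Q.E.D.

*Proof of Theorem 2(a):* If $P$ is empty, Lemma 2 with $\zeta=0$, $\mu=1$ solves (1). Otherwise choose $R$, of polynomial size, so that every nonempty face of $P$ meets

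$$P_R=P\cap\{|(z,\pi)|_\infty\le R\}.$$

Let $D$ be given by Lemma 1 for $z^TCz$ on $P_R$, and put $\delta=1/(3D)$. Apply Theorem 3, with $p=1$, to the following data:

- the cone of vectors $(z,\pi,s)$ generated by $P_R\times\{1\}$, described by homogenizing the constraints of $P_R$;
- the form $z^TCz$ and the linear function $(1+\delta)s$;
- the tolerance $\varepsilon=\delta/\big(2+2(n+m)R\big)$.

Suppose we obtain a solution of (3). It is nonzero, so we may scale it to $s=1$. It then gives a point of $P_R$ with $z^TCz<(1+\delta)^2\le1+1/D$. Lemma 1 produces a point whose value is less than $1+1/D$ and has denominator at most $D$. That value is at most 1, and (2) is solved.

Suppose we obtain a solution of (4). The first block $\zeta$ of its point satisfies $\zeta\in X$ and $\zeta^TC\zeta\le1$. By (5),

$$\zeta^TCz\ge1+\delta/2\qquad\text{on }P_R.$$

On all of $P$ we have $\zeta^TCz=u^T\zeta-\pi^TA\zeta\ge u^T\zeta$. This linear function therefore attains its minimum over $P$ on a face, and hence in $P_R$. Lemma 2 now applies with $\mu=1+\delta/2$ and solves (1). Q.E.D.

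*Proof of Theorem 2(b):* Let $W$ be the adjacency matrix of a graph with stability number $\alpha$. By Motzkin and Straus [10], the minimum of $x^T(I+W)x$ subject to $x\ge0$, $e^Tx=1$ is $1/\alpha$. Take $A=-I$, $u=e$ and $C=k(I+W)$, where $k$ is a positive integer. Then (1) is solvable if, and only if, $\alpha>k$.

For (2), use instead the cone

$$\hat X=\{(z,s)\mid z\ge0,\ s\ge0,\ Cz\ge se\},$$

the form $z^TCz$ and the linear function $s$. By the Minkowski–Farkas lemma, (2) is solvable for these data exactly when some $(\zeta,\sigma)\in\hat X$ satisfies $\zeta^TC\zeta\le1$ and $\zeta^TCz\ge s$ throughout $\hat X$.

If $\alpha\ge k$, the Motzkin–Straus minimizer is such a $\zeta$, with $\sigma=0$. Conversely, given such a $\zeta$, Lemma 2 for the original data and $\mu=1$ yields $x\ge0$ with $e^Tx\ge1$ and $x^TCx\le1$. Thus $\alpha\ge k$. Q.E.D.

## III. A Nonhomogeneous Problem

A KKT point of $q$ on a polytope is a point $z$ whose tangent plane stays at or above the level $q(z)$ over the polytope. We now allow the level to be taken at a second point.

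**THEOREM 5**

*Assumption:* $Z=\{y\mid Ay\le b\}$ is a nonempty bounded rational polyhedron, and $q$ is any rational quadratic.

*Conclusion:* A polynomial algorithm finds $x,z\in Z$ such that

$$q(x)\le q(z)+(y-z)^Tq'(z)\qquad\text{for all }y\in Z. \tag{6}$$

*Proof:* Let $\phi(z)$ be the minimum over $y\in Z$ of the right side of (6). By duality,

$$\phi(z)=\max\{\psi(z,\pi)\mid\pi\ge0,\ A^T\pi+q'(z)=0\},\qquad\psi(z,\pi)=q(z)-z^Tq'(z)-b^T\pi. \tag{7}$$

The maximum is attained at a basic solution. We may therefore add $\pi\le Re$, where $R$ has polynomial size and does not depend on $z\in Z$. The admissible pairs $(z,\pi)$ then form a polytope $Z^*$.

Let $D$ serve in Lemma 1 both for $q$ on $Z$ and for $-\psi$ on $Z^*$. Let $\Gamma\ge1$, of polynomial size, bound $|q|$ and $|\phi|$ on $Z$. Put $\delta=1/(3D^2)$ and $H=4\Gamma^2/\delta$.

Given $|t|\le\Gamma$, apply Theorem 2(a) to the cone $\{(y,s)\mid Ay\le sb,\ s\ge0\}$, the linear function $s$, and the matrix $C$ defined by

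$$(y,1)^TC(y,1)=1+\frac{q(y)-t}{H}.$$

A solution of (1) gives $x\in Z$ with $q(x)<t$. A solution of (2) gives a point $\zeta$ of the cone with $\zeta^TC\zeta\le1$ and $\zeta^TC(y,1)\ge1$ for all $y\in Z$. Thus $\zeta=\lambda(z,1)$ with $\lambda>0$ and $z\in Z$. With $v=1+(q(z)-t)/H>0$, these inequalities say that

$$v+\frac{(y-z)^Tq'(z)}{2H}\ \ge\ \frac1\lambda\ \ge\ \sqrt v\qquad\text{for all }y\in Z. \tag{8}$$

Consequently

$$\phi(z)-t\ge H(v-1)+2H(\sqrt v-v)=-H(\sqrt v-1)^2\ge-H(v-1)^2\ge-\delta.$$

For each $t$ we thus obtain either $q(x)<t$ or $\phi(z)\ge t-\delta$. Start with $t^\pm=\pm\Gamma$ and any $x,z\in Z$, and bisect, maintaining $q(x)\le t^+$ and $\phi(z)\ge t^--\delta$. Once $t^+-t^-\le\delta$ we have $q(x)\le\psi(z,\pi)+2\delta$, where $\pi$ attains (7).

Now apply Lemma 1 to $x$ and to $(z,\pi)$. The last inequality persists, both values have denominator at most $D$, and $2\delta<1/D^2$. Hence $q(x)\le\psi(z,\pi)\le\phi(z)$. Q.E.D.

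## IV. Concluding Remarks

A. Maximizing $\psi$ is Dorn's dual program [2], with $z$ confined to $Z$. Theorem 5 computes a feasible primal value that does not exceed a feasible dual value. If weak duality holds, that is, if $\max_Z\phi\le\min_Z q$, both values are optimal. Thus every quadratic program over a polytope which satisfies weak duality can be solved exactly in polynomial time. This covers the convex programs over polytopes treated in [8], and also nonconvex ones such as $x_1x_2+x_1+x_2$ on the unit square. The algorithm does not test whether weak duality holds.

B. Theorem 2(a) depends on the absence of a complementarity condition in (2). If $\pi^TAz=0$ is added, the problem becomes CLS-hard. To see this, take $t=-\Gamma$ in Section III, so that (1) has no solution. The added condition gives $\lambda v=1$, and (8) then says that $z$ is a KKT point of $q$ on $Z$.

C. We claim no exact version of Theorem 3 for $p>1$. With $p$ unrestricted, such a version would decide, already for $n=1$, whether a sum of square roots of integers is at least a given integer.

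D. Systems (1) and (2) also make sense for nonsymmetric $C$. Our potential function does not detect the skew part of $C$, and we leave the complexity of that case open.

## APPENDIX A
### Proof of Theorem 3

**1. Normal form.** Write $x=x^+-x^-$ and $Ax+s=0$, with $y=(x^+,x^-,s)\ge0$. By linear programming, delete the coordinates that vanish at every such $y$. We obtain a cone

$$K=\{y\in R^N\mid Ey=0,\ y\ge0\},$$

a vector $y^0>0$ in $K$, and a matrix $G$ with $GK=X$. Every $x\in X$ equals $Gy$ for some $y\in K$ with $e^Ty\le\kappa|x|_1$, where $\kappa=1+\sum|A_{ij}|$. Put

$$\varepsilon'=\varepsilon/\kappa,\qquad Q_k=G^TC_kG,\qquad c=G^Tu-\varepsilon'e.$$

It suffices to solve (3) or to find $w_1,\dots,w_p$ such that

$$w_k\in K,\qquad w_k^TQ_kw_k\le1,\qquad\Big(\sum_kQ_kw_k-c\Big)^Ty\ge0\ \text{ for all }y\in K, \tag{9}$$

because $z_k=Gw_k$ then satisfies (5) and gives a solution of (4).

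**2. The potential.** For $y\in K$ and $t\in R^p$, both strictly positive, define

$$F(y,t)=\frac12\sum_k\Big(\frac{y^TQ_ky}{t_k}+t_k\Big)-c^Ty,\qquad\Psi=F-\sum_i\log y_i-N\sum_k\log t_k.$$

Call $(y,t)$ *terminal* if some $y^TQ_ky$ is negative or if $F<\varepsilon'e^Ty$. At a terminal point $x=Gy$ solves (3), by the inequality of the arithmetic and geometric means.

At any other point, $e^Ty\le F/\varepsilon'$ and $\sum t_k\le2F+2|c|_\infty e^Ty$. Hence $F\ge\gamma(e^Ty+N\sum t_k)$, where

$$1/\gamma=1/\varepsilon'+2N(1+|c|_\infty/\varepsilon').$$

With $\omega(s)=\gamma s-\log s$, it follows that

$$\Psi\ \ge\ \sum_i\omega(y_i)+N\sum_k\omega(t_k)\ \ge\ N(p+1)\log\gamma. \tag{10}$$

We start from $(y^0,e)$ divided by $\max\{1,F(y^0,e)\}$. Since $F$ is homogeneous of degree one, the initial potential $\Psi_0$ has a polynomial upper bound.

Now $\omega(s)\ge-\log s$ and $\omega(s)\ge\gamma s/2+\log(\gamma/2)$. By (10), a nonterminal point with $\Psi\le\Psi_0$ has all its coordinates in an interval $[1/\Omega,\Omega]$, where $\log\Omega$ is polynomially bounded. We can therefore round $t$, and the coordinates of $y$ in a fixed rational basis of $\ker E$, to a fixed polynomial number of binary places, keeping positivity and changing $\Psi$ by at most $1/512$.

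We shall give a polynomial step which, from any point, either solves (9) or lowers $\Psi$ by at least $1/256$. After each step we stop if the new point is terminal, and round it otherwise. By (10) there are polynomially many steps, and rounding keeps their inputs of polynomial size. It remains to construct the step.

**3. Local identities.** At the current point put

$$Y=\operatorname{diag}(y),\qquad B_k=YQ_kY/t_k,\qquad L=\{h\mid EYh=0\},\qquad V=L\times R^p.$$

Note that $e\in L$. For $v=(h,\tau)\in V$ let

$$\|v\|^2=|h|^2+N|\tau|^2,\qquad d_k=d_k(v)=h-\tau_ke\in L,$$

so that $|d_k|^2\le2\|v\|^2$. Write $F[v]$ and $\Psi[v]$ for the values at the point with coordinates $y_i(1+h_i)$ and $t_k(1+\tau_k)$. Substituting $e+h=(1+\tau_k)e+d_k$ gives

$$F[v]=F[0]+\Lambda(v)+\frac12\sum_k\frac{d_k^TB_kd_k}{1+\tau_k}, \tag{11}$$

where

$$\Lambda(v)=\sum_k\Big(e^TB_kd_k+\tfrac12\tau_k(e^TB_ke+t_k)\Big)-c^TYh.$$

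Let $g(v)=\Lambda(v)-e^Th-N\sum\tau_k$. Since $-\log(1+s)\le-s+s^2$ for $|s|\le\frac12$,

$$\Psi[v]-\Psi[0]\le g(v)+\frac12\sum_k\frac{d_k^TB_kd_k}{1+\tau_k}+\|v\|^2\qquad\text{if }\|v\|\le\tfrac12. \tag{12}$$

Next let $a_1,\dots,a_p\in L$ and $w_k=Y(e+a_k)/t_k$. For every $v'=(h',\tau')\in V$,

$$\begin{aligned}&\Big(\sum_kQ_kw_k-c\Big)^TYh'+\frac12\sum_kt_k\tau_k'\,(1-w_k^TQ_kw_k)\\&\qquad=\Lambda(v')+\sum_k\Big(a_k^TB_kd_k(v')-\tfrac12\tau_k'\,a_k^TB_ka_k\Big).\end{aligned} \tag{13}$$

This follows by expanding $w_k^TQ_kYh'=(e+a_k)^TB_k(d_k(v')+\tau'_ke)$ and $t_kw_k^TQ_kw_k=(e+a_k)^TB_k(e+a_k)$.

**4. An approximate sign matrix.** Replacing the eigenvalues of a Hessian by their absolute values is a device of Greenstadt [6]. We apply it to each $B_k$ separately, and use the sign matrix to choose $a_k$ as well.

**Lemma 3:** Given a rational symmetric matrix $B$, a rational subspace $L$ and a rational $\eta>0$, one can compute in polynomial time a rational matrix $S$ such that, for all $d\in L$, we have $Sd\in L$, $|Sd|\le2|d|$, and

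$$(Sd)^TBd+\eta|d|^2\ \ge\ \max\{0,\ d^TBd,\ (Sd)^TB(Sd)\}. \tag{14}$$

*Proof:* Let $\Pi$ be the orthogonal projector on $L$. If $S$ serves for $\Pi B\Pi$ on the whole space, then $\Pi S$ serves for $B$ on $L$. So assume that $L$ is the whole space.

Take a rational $\beta\ge\eta$ bounding the operator norm of $B$, and consider the Newton–Schulz iteration [7]:

$$S_0=B/\beta,\qquad S_{j+1}=(3S_j-S_j^3)/2.$$

An eigenvalue $\lambda$ of $B$ corresponds to an eigenvalue $s_j$ of $S_j$, of the same sign, with $|s_j|\le1$. For $0<s<1$, one iteration multiplies $s/(1-s)$ by $(3-s^2)/(2-s-s^2)\ge3/2$. Therefore

$$|\lambda|(1-|s_j|)\le\beta(2/3)^j.$$

Let $J$ be least with $\beta(2/3)^J\le\eta/2$. Then $\lambda s_J\ge\max\{0,\lambda-\eta/2,\lambda s_J^2\}$, so $S_J$ satisfies (14) with $\eta/2$ in place of $\eta$.

Changing $S_J$ by at most $\delta=\eta/(8\beta)$ in operator norm changes the two sides of (14) by at most $\beta\delta|d|^2$ and $3\beta\delta|d|^2$ respectively. Any such approximation is therefore a suitable $S$. The iteration has Lipschitz constant less than 8 on matrices of norm at most 2, so it suffices to round each iterate with error at most $8^{-J}\delta$. Q.E.D.

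**5. The step.** Compute $S_k$ by Lemma 3 for $B_k$, $L$ and $\eta=1/(4p)$. Define a bilinear form on $V$ by

$$\mathcal H(v,v')=\sum_k\big(S_kd_k(v)\big)^TB_kd_k(v')+h^Th'+N\tau^T\tau'.$$

Put $b_k=(S_kd_k)^TB_kd_k+\eta|d_k|^2\ge0$. Since $\eta\sum|d_k|^2\le\frac12\|v\|^2$,

$$\mathcal H(v,v)\ge\sum_kb_k+\tfrac12\|v\|^2. \tag{15}$$

Thus the rational linear system

$$\mathcal H(v,v')=-g(v')\qquad\text{for all }v'\in V$$

has a unique solution $v=(h,\tau)\in V$. Let $\lambda=\mathcal H(v,v)=-g(v)$.

*Suppose $\lambda\le1/16$.* Take $a_k=S_kd_k(v)$. By (15), $\|v\|^2\le1/8$. Hence $|a_k|\le1$ and $w_k\in K$. The equation defining $v$ turns the right side of (13) into

$$(e-h)^Th'+\sum_k\Big(N(1-\tau_k)-\tfrac12a_k^TB_ka_k\Big)\tau'_k.$$

All these coefficients are positive, because $|h_i|,|\tau_k|<\frac12$ and $a_k^TB_ka_k\le b_k\le1/16$. Taking $h'=0$ in (13) gives $w_k^TQ_kw_k<1$. Taking $\tau'=0$ and $Yh'\in K$ gives the last inequality of (9). So (9) is solved.

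*Suppose $\lambda>1/16$.* Choose a power $\theta$ of $\frac12$ with $1/32<\theta\sqrt\lambda\le1/16$. Then $\theta<\frac14$ and $\|\theta v\|<\frac12$. By (12), (14) and (15),

$$\Psi[\theta v]-\Psi[0]\le-\theta\lambda+\theta^2\Big(\sum_kb_k+\|v\|^2\Big)\le-\theta\lambda+2\theta^2\lambda\le-\frac{\theta\lambda}2<-\frac1{256}.$$

This is the required decrease. Q.E.D.

## APPENDIX B
### Proof of Theorem 4

**Part (a).** We keep parts 1–3 of Appendix A and change the step. Let

$$\Theta(v)=F[v]-F[0]-e^Th-N\sum_k\tau_k+2\|v\|^2,$$

and let $\Theta^*\le0$ be its minimum on $\|v\|\le\frac14$. By (11) there is $\Gamma\ge1$, of polynomial size, bounding the second derivative of $\Theta$ in the norm $\|\cdot\|$ on $\|v\|\le\frac12$. Put $\delta=1/(128\Gamma)$.

We first compute $v\in V$ with

$$\|v\|\le\tfrac12,\qquad\Theta(v)\le\Theta^*+\delta. \tag{16}$$

For this we use Bienstock's theorem [1, Theorem 1.3]. It concerns the minimization of a quadratic subject to a fixed number of quadratic inequalities, at least one of them strictly convex. If the problem is feasible, one can find, in time polynomial in the data and $\log(1/\delta')$, a point which violates no constraint by more than $\delta'$ and whose value exceeds the minimum by at most $\delta'$.

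Apply this, in a rational basis of $V$, to the minimization of $g(v)+\frac12\sum\sigma_k+2\|v\|^2$ subject to

$$d_k^TB_kd_k\le\sigma_k(1+\tau_k)\quad(k=1,\dots,p),\qquad\|v\|^2\le\tfrac1{16},\qquad\|v\|^2+|\sigma|^2\le U.$$

Here $U$ has polynomial size and is large enough to leave the minimum equal to $\Theta^*$. The choice $\delta'=\delta/(p+1)$ gives (16).

If $\|v\|\ge\frac18$, then (12) gives $\Psi[v]-\Psi[0]\le\Theta(v)-\|v\|^2\le-1/128$, and we take this step.

If $\|v\|<\frac18$, the derivative of $\Theta$ at $v$ has norm at most $\frac18$. Otherwise a move of length $1/(8\Gamma)$ would stay in the ball of radius $\frac14$ and lower $\Theta$ by more than $\delta$. The derivative of $F[\cdot]$ at $v$ is therefore

$$v'\mapsto(e-4h+\bar h)^Th'+N\sum_k(1-4\tau_k+\bar\tau_k)\tau_k',\qquad\text{where }\|(\bar h,\bar\tau)\|\le\tfrac18.$$

Its coefficients are positive. Direct differentiation shows that the same derivative is the left side of (13), evaluated with

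$$w_k=\frac{Y(e+h)}{t_k(1+\tau_k)}.$$

As before, these vectors solve (9), and they are positive multiples of one vector. The procedure terminates for every $p$, and is polynomial for each fixed $p$.

**Part (b).** By [5], the following problem is CLS-hard. Given a quadratic $q$ and $\delta\in(0,1)$ in binary, find $\bar x\in[-1,1]^n$ such that, for each $i$,

$$\bar x_i>-1\ \Rightarrow\ q'_i(\bar x)\le\delta,\qquad\bar x_i<1\ \Rightarrow\ q_i'(\bar x)\ge-\delta. \tag{17}$$

After scaling $q$ and $\delta$, we may assume that $|q'(0)|_\infty\le1$ and that $q'$ is 1-Lipschitz in the maximum norm. For any differentiable $f$ write

$$T_f(z,y)=f(z)+(y-z)^Tf'(z).$$

All constants chosen below have polynomial size.

**1. A quartic.** We replace the box by chains of quartic penalties; compare [9, Section 4.2.2]. Put $\kappa=\delta/2$ and $M=1/\kappa$. Let $r\ge1$ be least with

$$2^r(1-\kappa)^{2^r}\le\delta/(32M),$$

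so that $r=O(\log(2/\delta))$. In $\nu=n(r+1)$ variables $y_{ij}$, with $y_{i,r+1}=0$, define

$$\Phi(y)=q(y_{10},\dots,y_{n0})+M\sum_{i=1}^n\sum_{j=0}^r(y_{ij}^2-y_{i,j+1})^2+\Phi_0.$$

The quartic part of $\Phi$ is $M\sum y_{ij}^4$, and that of $T_\Phi(z,0)$ is $-3M\sum z_{ij}^4$. We can therefore choose $\Phi_0$ so that $\Phi\ge1$ everywhere, and then $\Omega\ge1$ so that $T_\Phi(z,0)<-2$ whenever $|z|_\infty>\Omega$. Let $U$ bound $|T_\Phi(z,0)|$ on $|z|_\infty\le\Omega$. Put

$$\eta'=\frac{\delta}{32M\,4^{r+1}},\qquad\eta=\frac{\eta'}{(2\Omega+1)^r},\qquad R=\frac{U+2}{\eta},\qquad Z=[-R,R]^\nu.$$

We claim that any $z$ satisfying

$$T_\Phi(z,y)\ge-2\qquad\text{for all }y\in Z \tag{18}$$

yields a solution of (17).

Taking $y=0$ gives $|z|_\infty\le\Omega$. Minimizing over $y\in Z$ then gives $|\Phi'(z)|_1\le\eta$. Let $x_i=z_{i0}$. Fix $i$, and write $z_j=z_{ij}$ and $\rho_j=z_{j-1}^2-z_j$. Then

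$$|q_i'(x)+4Mz_0\rho_1|\le\eta,\qquad|\rho_j-2z_j\rho_{j+1}|\le\eta\quad(1\le j\le r),\qquad\rho_{r+1}=z_r^2. \tag{19}$$

If $z_j\le0$ then $\rho_j\ge0$, while if $z_j>0$ we may use $\rho_j\ge2z_j\rho_{j+1}-\eta$. Backward induction gives, for $1\le j\le r$,

$$\rho_j\ge-(2\Omega+1)^{r-j}\eta\ge-\eta'. \tag{20}$$

If $z_j<0$ then $|z_j|\le\rho_j\le2|z_j|\eta'+\eta$, so $|z_j|\le2\eta$. Together with (20), this gives $|z_j|\le z_{j-1}^2+2\eta'$ for $1\le j\le r$.

*Suppose $|z_0|\le1-\kappa$.* By induction, $|z_j|\le1-\kappa$ and $|z_j|\le(1-\kappa)^{2^j}+2(2^j-1)\eta'$. From (19),

$$|\rho_1|\le2^r(z_r^2+\eta)\le2^r(1-\kappa)^{2^r}+4^{r+1}\eta'\le\frac{\delta}{16M}.$$

Hence $|q'_i(x)|\le\delta/2$.

*Suppose $|z_0|\ge1+\kappa$.* Then $\rho_1>\kappa$. Otherwise induction would give, for $j=1,\dots,r$,

$$z_j=z_{j-1}^2-\rho_j\ge1+\kappa,\qquad\rho_{j+1}\le\frac{\rho_j+\eta}{2z_j}\le\kappa,$$

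contradicting $\rho_{r+1}=z_r^2>1$. If this case occurred for an index with $|x_i|=|x|_\infty$, then (19) would give

$$4|x|_\infty<|4Mz_0\rho_1|\le1+|x|_\infty+\eta,$$

which is impossible. Thus $|x|_\infty<1+\kappa$.

Finally, (19) and (20) give $q_i'(x)\le\eta+8M\eta'\le\delta/2$ when $x_i>1-\kappa$, and likewise $q_i'(x)\ge-\delta/2$ when $x_i<-1+\kappa$. Replace each such $x_i$ by its sign. This changes $q'$ by at most $\kappa=\delta/2$ in each coordinate and gives (17). The claim is proved.

**2. Replacing the quartic by square roots.** Because

$$-6a^2b=(-a-b)^3+(a-b)^3+2b^3,$$

$\Phi$ is a quadratic plus a positive combination of $O(\nu)$ cubes and fourth powers of linear forms. Consider

$$\varphi(s)=\big(16+(3-s)^2\big)^{1/2}=5-\tfrac35s+\tfrac8{125}s^2+c_3s^3+c_4s^4+\cdots,$$

where $c_3=24/3125$ and $c_4=8/15625$ are positive. For $\sigma>0$, the functions

$$\frac{\varphi(\sigma\ell)}{c_3\sigma^3}\qquad\text{and}\qquad\frac{\varphi(\sigma\ell)+\varphi(-\sigma\ell)}{2c_4\sigma^4}$$

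equal $\ell^3$ and $\ell^4$ respectively, plus a rational quadratic in $\ell$, plus an error. When $\sigma(1+|\ell|)\le1$, the errors and their first derivatives are $O(\sigma(1+|\ell|)^6)$, with absolute constants.

Make these substitutions in $\Phi$, and collect all terms of degree at most two into one quadratic $q_*$. Then replace $q_*$ by $(H^2+2Hq_*)^{1/2}-H$. If $\Gamma$ bounds $|q_*|$ and $|q_*'|_\infty$ on $Z$, and $H\ge4\Gamma$, this changes values and partial derivatives on $Z$ by $O(\Gamma^2/H)$.

On $Z\times Z$, the tangents of each $\varphi(\pm\sigma\ell)$ take values $5+O(\sigma R)$, and those of the last root take values $H+O(\nu R\Gamma)$. Choose first $\sigma$ small and then $H$ large, both of polynomial size. We obtain

$$f=\sum_{k=1}^p\sqrt{q_k}-H,$$

where the $q_k$ are rational quadratics, positive on $Z$, and

$$|T_f-T_\Phi|\le1,\qquad T_{\sqrt{q_k}}>0\qquad\text{on }Z\times Z. \tag{21}$$

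All but one of the $q_k$ are sums of two squares of affine functions.

**3. The instance.** Take

$$X=\{(y,s)\mid|y|_\infty\le Rs\},\qquad(y,1)^TC_k(y,1)=q_k(y),\qquad u^T(y,s)=Hs,\qquad\varepsilon=\frac1{1+\nu R}.$$

All but one of the $C_k$ are positive semi-definite. By (21), $f\ge\Phi-1\ge0$ on $Z$, so (3) has no solution.

The points of an aligned solution of (4) have the form $\lambda_k(z,1)$, where $z\in Z$ and $0\le\lambda_k\sqrt{q_k(z)}\le1$. For $y\in Z$, (21) gives

$$\lambda_k(z,1)^TC_k(y,1)=\lambda_k\sqrt{q_k(z)}\ T_{\sqrt{q_k}}(z,y)\le T_{\sqrt{q_k}}(z,y).$$

By (5), $T_f(z,y)\ge-1$ for all $y\in Z$. Then (21) implies (18), and $z$ yields a solution of (17). Q.E.D.

## BIBLIOGRAPHY

[1] D. Bienstock, "A Note on Polynomial Solvability of the CDT Problem," *SIAM J. Optim.*, Vol. 26 (2016), p. 488–498; arXiv:1406.6429.

[2] W. S. Dorn, "Duality in Quadratic Programming," *Quart. Appl. Math.*, Vol. 18 (1960), p. 155–162.

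[3] E. Eisenberg, "Supports of a Convex Function," *Bull. Am. Math. Soc.*, Vol. 68 (1962), p. 192–195.

[4] E. Eisenberg, "A Gradient Inequality for Non-Differentiable Functions," Report ORC 63-25 (RR), Operations Research Center, University of California, Berkeley, 1963.

[5] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, "The Complexity of Computing KKT Solutions of Quadratic Programs," *Proc. STOC* (2024); arXiv:2311.13738.

[6] J. Greenstadt, "On the Relative Efficiencies of Gradient Methods," *Math. Comp.*, Vol. 21 (1967), p. 360–367.

[7] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia, 2008, Chapter 5.

[8] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, "The Polynomial Solvability of Convex Quadratic Programming," *USSR Comput. Math. Math. Phys.*, Vol. 20, No. 5 (1980), p. 223–228.

[9] C. Kroer, R. Mehta and T. Nan, "The Complexity of Computing a Competitive Equilibrium in Fisher Markets with Chores," arXiv:2611.11556 (2026).

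[10] T. S. Motzkin and E. G. Straus, "Maxima for Graphs and a New Proof of a Theorem of Turán," *Canad. J. Math.*, Vol. 17 (1965), p. 533–540.

[11] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[12] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[13] S. M. Sinha, "A Duality Theorem for Nonlinear Programming," *Management Sci.*, Vol. 12 (1966), p. 385–390.

[14] S. A. Vavasis, "Quadratic Programming Is in NP," *Inform. Process. Lett.*, Vol. 36 (1990), p. 73–77.

[15] Y. Ye, "On the Complexity of Approximating a KKT Point of Quadratic Programming," *Math. Programming*, Vol. 80 (1998), p. 195–211.
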